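# The cost of expressing imprecise transition probabilities in bounded-parameter Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded-parameter Markov decision process (BMDP) restricts each transition probability to an interval, whereas an MDP with imprecise parameters (MDPIP) allows general linear constraints. We ask whether the difference survives when the BMDP may use auxiliary states. It does, and it is exponential. We exhibit sets of distributions on $N$ successors, described by linear programs with $O(N)$ constraints, whose Bellman backups cannot be reproduced by any BMDP smaller than $2^{\Omega(N)}$. One set prescribes two marginals, and another is a Wasserstein ball on the real line. The bound is unconditional and is tight up to the constant in the exponent. It allows cycles, real parameters, any discount factor, and either the optimistic or the pessimistic criterion. It also holds for turn-based stochastic games. When the auxiliary states are controlled by one player, the bound persists under an error of $2^{-\mathrm{poly}(N)}$, and it already holds for intervals with a single additional linear inequality.

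*Keywords:* Planning under uncertainty; Markov decision processes; Imprecise probabilities; Stochastic games; Lower bounds

## 1. Introduction

Markov decision processes with imprecise parameters [16,21] model planning problems in which each transition distribution is known only to lie in a polytope. Givan, Leach and Dean [7] studied the case in which the polytope is given by intervals. The resulting BMDPs admit a particularly simple form of dynamic programming, because the best and worst distributions are found by sorting the successors.

Most polytopes are not given by intervals. That alone does not show that the restriction costs anything, since a modeler can replace one transition by a network of auxiliary states. For example, three auxiliary states reproduce any total variation ball, although such a ball can have exponentially many facets. The network may also contain loops and rewards, and under the pessimistic criterion it can set the agent against nature. In this paper we ask whether such networks turn every MDPIP into a BMDP of comparable size.

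The answer is no. We consider three kinds of knowledge about a distribution on $N$ successors:

- the marginal distributions of two state variables, with their correlation unknown;
- a bound on the Wasserstein distance from a nominal distribution on the line;
- intervals, together with a bound on one expected value.

For the first two, exact simulation can require size $2^{\Omega(N)}$ under either criterion. For all three, a network controlled by one player can require that size even if an error of $2^{-\mathrm{poly}(N)}$ is allowed. In these cases, listing the vertices of the polytope is optimal up to the constant in the exponent. Each of the backups is a small linear program, so computational hardness does not explain the bounds.

The idea is to perturb the values of the successors in $n$ directions and record the $n$ resulting sensitivities at each auxiliary state. At a successor, all but at most one are zero. At the start state, all are positive. If the network is small, we find an optimal way to play in which nine tenths of the sensitivities agree at every state visited. Their common value is then a martingale that starts positive and ends at zero, which is impossible.

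Section 2 fixes notation, and Section 3 defines what it means for a BMDP to express a polytope. Section 4 develops the lower bound method, and Section 5 applies it to the three examples. Section 6 discusses related work and what remains open. The lemmas are proved in Appendix A.

## 2. Bounded-parameter MDPs and stopping games

For a polytope $P$ of distributions on $N$ successors, the *upper and lower backups* of $x\in\mathbb R^N$ are

$$B_{\uparrow P}(x)=\max_{p\in P}p\cdot x,\qquad B_{\downarrow P}(x)=\min_{p\in P}p\cdot x .$$

A BMDP has states $Q$, actions $A$, rewards $R$ and a discount factor $0<\gamma<1$. Each state $q$ and action $\alpha$ has a nonempty *row set* $P(q,\alpha)$, consisting of the distributions whose entries lie in given intervals. By [7, Theorems 9 and 13], the optimistic upper bound and the pessimistic lower bound are the unique solutions of

$$
\begin{aligned}
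V_{\uparrow\mathrm{opt}}(q)&=R(q)+\gamma\max_{\alpha}B_{\uparrow P(q,\alpha)}(V_{\uparrow\mathrm{opt}}),\\
V_{\downarrow\mathrm{pes}}(q)&=R(q)+\gamma\max_{\alpha}B_{\downarrow P(q,\alpha)}(V_{\downarrow\mathrm{pes}}).
\end{aligned}\tag{1}
$$

A *binary game* has finitely many states, including a start state $q_0$ and terminal states $0,1,\dots,N$. We call $0$ the *sink* and $1,\dots,N$ the *exits*. Each nonterminal state has a real reward, a type (max or min), and finitely many actions. Each action is a distribution $F_{q\,\cdot}(\alpha)$ on at most two states. A *profile* $\pi$ selects an action at every nonterminal state. We require that under every profile, from every state, a terminal state is reached almost surely.

Given exit values $x\in\mathbb R^N$, the equations

$$U(0)=0,\qquad U(k)=x_k,\qquad U(q)=R(q)+\operatorname*{opt}_{\alpha}\sum_{q'}F_{qq'}(\alpha)U(q')\tag{2}$$

have a unique solution $U^x$, where opt is the type of $q$ [6,17]. Let $U^x_\pi(q)$ be the expected total reward under $\pi$, including the exit value. It is affine in $x$, and the coefficient of $x_k$ is the probability of ending at $k$. We call $\pi$ *optimal at $x$* if $U_\pi^x=U^x$ at all states. Any profile attaining the optima in Eq. (2) is optimal.

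For an absorbing chain $X_0=q_0,X_1,\dots$ with absorption time $\tau$, the *drift* of a function $\psi$ is $\Delta\psi(q)=\mathbb E[\psi(X_{t+1})\mid X_t=q]-\psi(q)$. We have

$$\mathbb E\,\psi(X_\tau)-\psi(q_0)=\mathbb E\sum_{t<\tau}\Delta\psi(X_t).\tag{3}$$

## 3. Expressing a polytope by a BMDP

**Definition 1.** A *module* is a BMDP with a start state $q_0$ and $N$ absorbing exit states. Its *size* is $|Q||A|$. Given $x\in\mathbb R^N$, assign exit $k$ the reward $(1-\gamma)x_k$, so that its value is $x_k$. Let $V^x$ be one of the two value functions in Eq. (1). The module *expresses a backup $B$ within $\varepsilon$* under that criterion if there are constants $r\in\mathbb R$ and $\kappa>0$ such that

$$|V^x(q_0)-r-\kappa B(x)|\le\kappa\varepsilon\qquad\text{for all }x\in[-1,1]^N.\tag{4}$$

When $\varepsilon=0$, it expresses $B$ *exactly*. We use the same terms for binary games, with $U^x$ in place of $V^x$.

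The constants $r$ and $\kappa$ absorb the rewards and the discounting inside the module. All parameters, including $\gamma$, may be real numbers depending arbitrarily on $P$. They may not depend on $x$, since the module must work whatever the successors' values turn out to be.

As an example, let $P=\{p:\|p-\hat p\|_1\le2\delta\}$ with $0<\delta<1$. Its members are exactly the mixtures $(1-\delta)p'+\delta p''$ of two distributions with $p'\le\hat p/(1-\delta)$. Both $p'$ and $p''$ range over row sets, so three states besides the exits suffice.

Two cases of Definition 1 involve no opposition between the agent and nature. One is expressing $B_{\uparrow P}$ under the optimistic criterion. The other is expressing $B_{\downarrow P}$ under the pessimistic criterion by a module with a single action. We call these the *one-player* cases. They include the usual form of translation, in which the added states belong to nature.

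The following normal form lets us work with binary games.

**Lemma 1.** *For a module of size $\sigma$ and either criterion, there is a binary game with $O(\sigma^6)$ states such that $U^x(q_0)=V^x(q_0)$ for all $x$. In the one-player cases, all states can be given the type of the backup being expressed.*

**Proof.** See Appendix A. □

Negating the rewards and exchanging the types replaces $U^x$ by $-U^{-x}$. Since $B_{\uparrow P}(x)=-B_{\downarrow P}(-x)$, it suffices to study games that express $B_{\uparrow P}$. In the one-player cases these games have only max states.

## 4. Probe systems

We index a family of distributions by the matchings of a graph. There are constants $D$ and $\chi>0$ such that, for every large $n$, some graph $H=(W,E)$ on $n$ vertices has the following properties:

- its degrees are at most $D$;
- every edge lies in a triangle;
- at least $\chi|X|$ edges leave each $X\subseteq W$ with $|X|\le n/2$.

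The square of a bounded-degree expander [9] is such a graph. Fix $H$.

Draw a *random matching* $\mu$ as follows. Each vertex independently picks one of $D+1$ equally likely options. One option is assigned to each neighbor, and the remaining options, which include option $0$, name nobody. An edge belongs to $\mu$ if its endpoints name each other. A vertex is covered with probability at most $D/(D+1)^2\le1/4$.

For a vector $d$ whose index set contains $W$, define its *spread* by

$$\omega(d)=\min\{\rho\ge0:\ \text{for some real } m,\ |d_v-m|\le\rho\text{ for at least }0.9n\text{ vertices }v\}.$$

**Definition 2.** A *probe system* for $P$, with parameters $c>0$ and $\Lambda\ge1$, consists of the following data.

- There is a base point $x^0\in[-\frac12,\frac12]^N$, and there are *probes* $f_j\in[-1,1]^N$ with $x^0+f_j\in[-1,1]^N$. They are indexed by a set $J\supseteq W$ with $|J|\le\Lambda$. We write $f(k)=(f_j(k))_{j\in J}$.
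- Each matching $\mu$ has a distribution $p^\mu\in P$, with support $S_\mu$, and a set $T_\mu\subseteq J$. The distribution $p^\mu$ maximizes $p\cdot x^0$ over $P$. It also maximizes $p\cdot(x^0+f_j)$ for each $j\in T_\mu$.
- Each matching has a matrix $L_\mu$ with columns indexed by $J$. The columns outside $T_\mu$ are zero, and the absolute values of the entries sum to at most $\Lambda$.

These data must satisfy three conditions.

**(P1)** The probes $f_v$, $v\in W$, have disjoint supports, and $p^\emptyset\cdot f_v\ge1/\Lambda$. Every vertex not covered by $\mu$ lies in $T_\mu$.

**(P2)** $L_\mu f(k)=0$ for every $k\in S_\mu$.

**(P3)** For every $d\in\mathbb R^J$, $\Pr_\mu[\omega(d)>\Lambda\|L_\mu d\|_1]\le2^{-cn}$.

The system is *flat* if each $p\cdot f_j$ is constant on the face of $P$ that maximizes $p\cdot x^0$.

Condition (P2) gives linear identities that hold at the exits used by $p^\mu$. Condition (P3) says that a fixed vector rarely satisfies these identities unless most of its vertex coordinates agree.

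### *Markov chains with few states*

A game with cycles can run for arbitrarily long, so we cannot afford a fixed error at each step. The next lemma gives a bound independent of the duration.

**Lemma 2.** *For any real function $\psi$ on an absorbing chain with $s$ states,*

$$\mathbb E\sum_{t<\tau}|\psi(X_{t+1})-\psi(X_t)|\le2s\Big(\mathbb E|\psi(X_\tau)|+\mathbb E\sum_{t<\tau}|\Delta\psi(X_t)|\Big).$$

**Proof.** See Appendix A. □

The central lemma says that a small state space cannot carry one function that has almost no drift in a suitable chain for every matching.

**Lemma 3.** *Fix a probe system. Let $Q$ be a set of $s$ states containing $q_0$ and the terminal states, with $s^2<2^{cn-1}$. Let $g:Q\to\mathbb R^J$ satisfy $g(0)=0$, $g(k)=f(k)$ at each exit, and $g_v(q_0)\ge\vartheta$ for all $v\in W$. Suppose that every matching $\mu$ has an absorbing chain on $Q$, with at most two successors per state, such that*

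$$\mathbb E\sum_{t<\tau}|\Delta g_j(X_t)|\le\eta\quad(j\in T_\mu),\qquad\Pr[X_\tau\notin S_\mu\cup\{0\}]\le\eta.\tag{5}$$

*Then $\vartheta\le17s^3\Lambda^2\eta$.*

**Proof.** See Appendix A. □

### *Lower bounds for games*

With two players, the values of the auxiliary states need not be convex in $x$. We obtain $g$ by differentiating them at a generic point.

**Theorem 1.** *If $P$ has a flat probe system, then every binary game that expresses $B_{\uparrow P}$ exactly has at least $2^{(cn-1)/2}$ states.*

**Proof.** For $t\in\mathbb R^J$ put $x(t)=x^0+\sum_jt_jf_j$. By flatness, there is an open neighborhood $O$ of $0$ on which $x(t)$ lies in $(-1,1)^N$ and has the same maximizing face as $x^0$. Thus every $p^\mu$ maximizes $p\cdot x(t)$ for $t\in O$.

There are finitely many affine functions $t\mapsto U_\pi^{x(t)}(q)$. Choose $t^*\in O$ such that any two that agree at $t^*$ are identical, and put $x^*=x(t^*)$. All profiles $\pi$ optimal at $x^*$ then give the same vector

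$$g(q)=\nabla_tU_\pi^{x(t)}(q).$$

This is the expectation of $f(X_\tau)$ from $q$ under $\pi$, with $f(0)=0$. Hence $g$ has the required terminal values, and it has zero drift under every profile optimal at $x^*$.

For any direction $y$, some profile is optimal at $x^*+\xi y$ along a sequence $\xi\downarrow0$. Passing to the limit in Eq. (2) shows that it is also optimal at $x^*$. We use this observation twice.

First take $y=f_v$. Since $U^{x(t)}(q_0)=r+\kappa\,p^\emptyset\cdot x(t)$ on $O$, we get $g_v(q_0)=\kappa\,p^\emptyset\cdot f_v\ge\kappa/\Lambda$.

Next fix $\mu$. Let $y$ be $0$ on $S_\mu$ and $-1$ at the other exits, and let $\pi$ be the resulting profile. For $\xi>0$, the distribution $p^\mu$ still maximizes $p\cdot(x^*+\xi y)$, with unchanged value. Hence $U_\pi^{x^*+\xi y}(q_0)=U_\pi^{x^*}(q_0)$ for some $\xi>0$. It follows that $\pi$ ends in $S_\mu\cup\{0\}$ almost surely.

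Thus Eq. (5) holds with $\eta=0$, while $\vartheta=\kappa/\Lambda>0$. Lemma 3 implies $s^2\ge2^{cn-1}$. □

With one player, finite differences can replace derivatives. This allows an error and removes the need for flatness.

**Theorem 2.** *Suppose that $P$ has a probe system and that $\varepsilon\le2^{-2cn}/(408\Lambda^4)$. Every binary game with only max states that expresses $B_{\uparrow P}$ within $\varepsilon$ has at least $2^{(cn-1)/2}$ states.*

**Proof.** Put $g_j=U^{x^0+f_j}-U^{x^0}$. This has the required terminal values. Eq. (4) and (P1) give

$$g_v(q_0)\ge\kappa(1/\Lambda-2\varepsilon)\ge\kappa/(2\Lambda).$$

Fix $\mu$, and again let $y$ be $0$ on $S_\mu$ and $-1$ elsewhere. Let $Y$ be the list consisting of $x^0$, $x^0+y/2$, and the points $x^0+f_j$ for $j\in T_\mu$. It has at most $3\Lambda$ entries. The distribution $p^\mu$ is a maximizer for each entry, and hence for their average $\bar x$. Let $\pi$ be optimal at $\bar x$, and define the affine function

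$$G(x)=r+\kappa\,p^\mu\cdot x+\kappa\varepsilon-U_\pi^x(q_0).$$

For $x\in Y$, put $e^x=-R-\Delta U^x$, with the drift taken under $\pi$. All states maximize, so $e^x\ge0$. Eqs. (3) and (4) give

$$0\le\mathbb E\sum_{t<\tau}e^x(X_t)=U^x(q_0)-U^x_\pi(q_0)\le G(x).\tag{6}$$

The average of $G$ over $Y$ is $G(\bar x)\le2\kappa\varepsilon$. Therefore $0\le G(x)\le6\Lambda\kappa\varepsilon$ throughout $Y$.

We now have $\Delta g_j=e^{x^0}-e^{x^0+f_j}$ and

$$\Pr[X_\tau\notin S_\mu\cup\{0\}]=2\big(G(x^0+y/2)-G(x^0)\big).$$

So Eq. (5) holds with $\eta=12\Lambda\kappa\varepsilon$. If $s^2<2^{cn-1}$, Lemma 3 gives $\varepsilon\ge1/(408s^3\Lambda^4)$, contrary to the assumption on $\varepsilon$. □

## 5. Polytopes with no small module

The only difficult condition in Definition 2 is (P3). We reduce it to a statement about triangles.

**Lemma 4.** *Let the matrices $L_\mu$ have $O(n)$ rows and columns. Let their entries be affine functions, with bounded integer coefficients, of $O(n)$ parameters. Suppose that*

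$$L_\mu d=L_\emptyset d+\sum_{e\in\mu}z_e(d).\tag{7}$$

*Suppose also that the following holds when the parameters are algebraically independent real numbers.*

**(I)** *If $d$ is nonconstant on the vertices of each of $m$ vertex-disjoint triangles, then the vectors $z_e(d)$ of their edges span a space of dimension at least $m/2$ over $\mathbb Q$.*

*Then the parameters can be given distinct positive integer values of $O(n^2)$ bits for which (P3) holds, with $\Lambda=2^{O(n^3)}$ and a constant $c>0$ depending only on $D$ and $\chi$.*

**Proof.** See Appendix A. □

In two of the examples we check (I) by counting transcendence degrees. Suppose that each $z_e$ has at most two coordinates, and that the span in (I) has dimension $k$. The field $\mathbb F$ generated over $\mathbb Q$ by these coordinates has transcendence degree at most $2k$. Suppose that the triangles have disjoint groups of parameters, $M$ parameters in all, and that each group satisfies a nonzero polynomial over $\mathbb F$. Then $M\le2k+(M-m)$, so $k\ge m/2$. It therefore suffices to find one such polynomial for each triangle.

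### *Prescribed marginals*

The successors are the ordered pairs $(u,v)$ with $u=v$ or $uv\in E$. Let $P_{\rm marg}$ consist of the distributions whose two marginals are uniform on $W$.

Take $x^0=0$ and $J=W\cup W'$, where $W'$ is a copy of $W$. Let $f_v$ indicate that the second coordinate is $v$, and let $f_{u'}$ indicate that the first is $u$. Write $\mu(u)$ for the partner of $u$, or for $u$ itself if it is uncovered. Let $p^\mu$ be uniform on the pairs $(u,\mu(u))$, and put

$$T_\mu=J,\qquad(L_\mu d)_u=d_{\mu(u)}-d_{u'}.$$

Every probe has expectation $1/n$ throughout $P_{\rm marg}$. Flatness, (P1) and (P2) follow directly.

In Eq. (7), $z_{uv}=(d_v-d_u)(\mathbf e_u-\mathbf e_v)$. Nonzero vectors of this form on disjoint edges are independent, which proves (I). This example has no parameters.

### *Wasserstein balls*

Identify $W$ with $\{1,\dots,n\}$. Take a positive parameter $\theta_e$ for each edge, and put $\Theta=1+\sum_e\theta_e$. The successors are points on the line, arranged in clusters. Cluster $v$ consists of the points $6\Theta v+o$ with offsets

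$$o=0,\qquad o=\Theta,\qquad o=\Theta+\operatorname{sgn}(u-v)\,\theta_{uv}\quad(uv\in E).$$

Let $\hat p$ be uniform on the points of offset $0$. Let $P_{\rm wass}$ consist of the distributions on the successors at $1$-Wasserstein distance at most $\Theta$ from $\hat p$.

Write $o(k)\in[0,2\Theta)$ for the offset of $k$, and take $x^0_k=o(k)/(4\Theta)$. Let $f_v$ be half the indicator of cluster $v$, and add one more probe $f_*=x^0$. Let $o_\mu(v)$ be the offset in cluster $v$ belonging to the edge of $\mu$ at $v$, or $\Theta$ if $v$ is uncovered. The distribution $p^\mu$ puts mass $1/n$ at this offset in each cluster. The two contributions of each matched edge cancel, so $p^\mu\in P_{\rm wass}$ and $p^\mu\cdot x^0=1/4$.

Moving mass from the support of $\hat p$ to a point $k$ costs $o(k)$ per unit within a cluster. Between clusters it costs at least $o(k)+2\Theta$. If a transport plan of cost at most $\Theta$ produces $p$ and moves mass $\beta$ between clusters, then

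$$p\cdot x^0\le\frac14-\frac\beta2,\qquad\Big|p\cdot f_v-\frac1{2n}\Big|\le\frac\beta2.$$

Hence $p^\mu$ is a maximizer for $x^0$ and for every $x^0+f_j$, so we may take $T_\mu=J$. On the maximizing face $\beta=0$, so the system is flat. Conditions (P1) and (P2) hold with

$$L_\mu d=\sum_vo_\mu(v)d_v-2\Theta d_*.$$

Here $z_{uv}=(d_u-d_v)\theta_{uv}$ for $u<v$. Around a triangle, $\sum_e\pm z_e/\theta_e=0$ for suitable signs. If $d$ is nonconstant there, some $z_e$ is nonzero. Clearing denominators then gives a nonzero polynomial over $\mathbb F$ in the triangle's three parameters. This proves (I).

### *Intervals and one expected value*

The successors are the elements of $W\cup E$. Each vertex has two parameters $\phi_v=(w_v,\ell_v)$. Put $\phi_{uv}=(w_{uv},\ell_{uv})=\phi_u+\phi_v$ and $(\bar w,\bar\ell)=\sum_v\phi_v$. For positive integer parameters, let $P_{\rm mean}$ consist of the distributions satisfying

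$$0\le p_i\le\frac{w_i}{\bar w}\quad\text{for all }i,\qquad\sum_i\frac{\ell_i}{w_i}\,p_i\le\frac{\bar\ell}{\bar w}.\tag{8}$$

Without the last inequality, this would be a single BMDP row set.

Let $S_\mu$ consist of the edges of $\mu$ and the uncovered vertices. Put $p^\mu_i=w_i/\bar w$ on $S_\mu$. Since $\sum_{i\in S_\mu}\phi_i=(\bar w,\bar\ell)$, this is a distribution, and it meets the last inequality with equality.

Take $x^0=0$. The probes are $f_i=\mathbf e_i/w_i$ for each successor $i$, the all-ones vector $f_\circ$, and the vector $f_*(i)=\ell_i/(w_i\bar\ell)$. Put

$$T_\mu=S_\mu\cup\{\circ,*\},\qquad L_\mu d=\sum_{i\in S_\mu}d_i\phi_i-(d_\circ,\bar\ell d_*).$$

The required maximizing properties follow from Eq. (8). We have $p^\emptyset\cdot f_v=1/\bar w$, which gives (P1). For $k\in S_\mu$, $L_\mu f(k)=\phi_k/w_k-(1,\ell_k/w_k)=0$, which gives (P2).

Now $z_{uv}=d_{uv}(\phi_u+\phi_v)-d_u\phi_u-d_v\phi_v$, so

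$$\det(z_{uv},\phi_u+\phi_v)=(d_v-d_u)\det(\phi_u,\phi_v).\tag{9}$$

For a cyclically oriented triangle, consider the rational function

$$\sum_{(u,v)}\frac{\det(z_{uv},\xi_u+\xi_v)}{\det(\xi_u,\xi_v)}$$

of three vectors $\xi_v\in\mathbb R^2$, with the $z_{uv}$ held fixed. Its coefficients lie in $\mathbb F$, and Eq. (9) shows that it vanishes at $\xi=\phi$.

If $d_u\ne d_v$, then $z_{uv}\ne0$. Fix $\xi_u$ parallel neither to $z_{uv}$ nor to the third vector, and let $\xi_v$ approach $\xi_u$. One term is unbounded and the other two are bounded, so the function is not identically zero. Clearing denominators gives the polynomial needed for (I).

### *The main result*

**Theorem 3.** *There is a constant $K$ such that, for every large $n$, the three polytopes above can be chosen with $N=\Theta(n)$ successors and rational data of $O(N^2)$ bits each so that the following hold.*

(a) *Every module that exactly expresses either backup of $P_{\rm marg}$ or $P_{\rm wass}$, under either criterion, has size $2^{\Omega(N)}$.*

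(b) *In the one-player cases, every module that expresses the backup of $P_{\rm marg}$, $P_{\rm wass}$ or $P_{\rm mean}$ within $2^{-KN^3}$ has size $2^{\Omega(N)}$.*

(c) *For each of the three polytopes, a single-action module of size $2^{O(N)}$ exactly expresses the upper backup under the optimistic criterion and the lower backup under the pessimistic criterion.*

**Proof.** Lemma 4 supplies (P3) with $\Lambda=2^{O(n^3)}$. A bound of this order also meets the other requirements on $\Lambda$ in Definition 2. Part (a) now follows from Lemma 1 and Theorem 1, and part (b) from Lemma 1 and Theorem 2.

For part (c), each polytope is a projection of a polytope with $O(N)$ inequalities. For $P_{\rm wass}$, this holds because Wasserstein distance on the line is a weighted $\ell_1$ distance between cumulative distribution functions. Each polytope therefore has $2^{O(N)}$ vertices. Create one state per vertex, with that vertex as its transition distribution, and join $q_0$ to these states by intervals $[0,1]$. □

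**Corollary 1.** *Every stopping turn-based stochastic game that exactly expresses either backup of $P_{\rm marg}$ or $P_{\rm wass}$ has $2^{\Omega(N)}$ transitions. For the set of all couplings of two uniform distributions on $n$ points, $2^{\Omega(n)}$ transitions are necessary.*

**Proof.** Split each action into a sequence of two-outcome moves and apply Theorem 1. For the last assertion, the probe system for $P_{\rm marg}$ remains valid when all $n^2$ pairs are admitted as successors. □

## 6. Related work and conclusions

Givan, Leach and Dean [7] present BMDPs as a special case of the MDPIPs of [16,21], and both as special cases of alternating stochastic games. They compare the cost of solving these models. We compare the sizes of translations between them, in the spirit of Nebel's compilation schemes for classical planning [13].

The standard translation of a polytopic model into a game gives nature one choice per vertex [5]. Van Breugel and Worrell [3] use the vertices of coupling polytopes in the same way for bisimilarity distances, which Suilen and Pérez [19] relate to robust MDPs. The exponential size of the vertex construction is noted in [1,20]. Corollary 1 shows that no other exact row-by-row replacement avoids it in general. We know of no earlier lower bound for such replacements when cycles of unrestricted duration are allowed.

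Recent algorithms work directly with the constraints. Zhong and Ye [22] give strongly polynomial algorithms at fixed discount for families that include Wasserstein sets. Suilen and Pérez [20] obtain polynomial time for general polytopic rows with the discount given in binary. The gap in Theorem 3 thus separates models that are all efficiently solvable.

The closest earlier lower bounds concern circuits. Jerrum and Snir [11] proved an exponential bound for the assignment problem over $(\min,+)$. Hrubeš and Yehudayoff [10] study circuits that build polytopes by Minkowski sums and convex hulls. Perfect matching is also hard for monotone Boolean circuits [4,15]. These results anticipate the acyclic case of our first example. Circuit bounds, including those for monotone real circuits [14], apply to a discounted game after it is unrolled, at a cost that grows with $1/(1-\gamma)$. Our bounds do not depend on $\gamma$. Hertrich and Loho [8] bound the size of monotone networks through extension complexity. That method cannot give our results, because all three polytopes have extension complexity $O(N)$.

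Several ingredients come from elsewhere. The normal form in Lemma 1 uses the order-maximizing distributions of [7], the small integer weights of Muroga, Toda and Takasu [12], and digit-by-digit bookkeeping of the kind used by Beimel and Weinreb [2]. Lemma 2 is a form of Doob's upcrossing argument. Dimension and transcendence arguments for generic coefficients are familiar in algebraic complexity; see, for example, [18]. The proof of Lemma 4 also uses Littlewood–Offord conditioning and the Schwartz–Zippel lemma.

We have shown that auxiliary states do not make intervals a compact substitute for linear constraints. Two cases remain open when the agent and nature oppose each other inside the module: we have no bound for approximate simulation, and none for $P_{\rm mean}$. The parameters of $P_{\rm wass}$ and $P_{\rm mean}$ can be chosen at random, but we do not give an explicit choice.

## Appendix A. Proofs of the lemmas

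**Proof of Lemma 1.** We first replace a row set on $k$ successors by an acyclic network. If its lower and upper bounds are $l$ and $u$, the row set is $l+C(w,b)$, where $w=u-l$, $b=1-\sum_il_i$, and

$$C(w,b)=\Big\{y:0\le y\le w,\ \sum_iy_i=b\Big\}.$$

A linear function is optimized on $C(w,b)$ by filling the coordinates in sorted order. The $i$th coordinate filled receives

$$\min(b,w(O_i))-\min(b,w(O_{i-1})),\tag{A.1}$$

where $O_i$ is the set of the first $i$ coordinates and $w(O_i)$ is their total capacity.

*Reduction to integers.* Consider the cone of nonnegative pairs $(w',b')$ that satisfy every inequality $b'\le w'(T)$ or $b'\ge w'(T)$, for $T\subseteq\{1,\dots,k\}$, that $(w,b)$ satisfies. Expression (A.1) is linear on this cone. So are the maximum and the minimum of any fixed linear function over $C(w',b')$.

The cone is pointed and is defined by inequalities with coefficients $0,\pm1$. By Carathéodory's theorem and Cramer's rule,

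$$(w,b)=\sum_{j\le k+1}\lambda_j(w^j,b^j),\qquad\lambda_j\ge0,$$

where the $(w^j,b^j)$ are integer vectors in the cone with entries at most $k!$. The network begins with a chance move. It goes to successor $i$ with probability $l_i$, and to a network for $C(w^j,b^j)/b^j$ with probability $\lambda_jb^j$. Terms with $b^j=0$ are omitted.

*The integer case.* Now let $w$ and $b>0$ be integral with entries at most $k!$. Write each positive $w_i$ in base two using the digits $1$ and $2$. This divides $w_i$ into $O(k\log k)$ coins owned by $i$, with at most two of each denomination. In increasing order, each coin is at most one more than the sum of its predecessors. So every integer from $0$ to $w_i$ is the sum of some of these coins.

List all the coins as $c_1\ge\dots\ge c_m$. Create a state $(t,a)$ whenever $a>0$ is a subset sum of $c_t,\dots,c_m$ and $b-a$ is a subset sum of $c_1,\dots,c_{t-1}$. The entry state is $(1,b)$. There are two possible actions.

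- *Skip* moves to $(t+1,a)$. It is available if that state exists.
- *Take* moves to the owner of $c_t$ with probability $c_t/a$, and otherwise to $(t+1,a-c_t)$. It is available if that state exists or if $a=c_t$.

A profile selects coins totaling $b$, and leaves through a selected coin $c_t$ with probability $c_t/b$. Every selection totaling $b$ occurs. The resulting distributions are exactly the vectors $y/b$ for integer points $y\in C(w,b)$. By (A.1), these include all the vertices.

For fixed $t$, we have $a\equiv b\pmod{c_t}$ and $a<4kc_t$, so there are at most $4k$ states $(t,a)$. The integer network therefore has $O(k^3\log k)$ states. After splitting the initial chance move into two-outcome moves, the whole row uses $O(k^4\log k)$ states.

*Assembly.* Make each original non-exit state a max state with its original reward. Each action moves to the sink with probability $1-\gamma$, and to its row network with probability $\gamma$. The network states have reward zero. Their type is max under the optimistic criterion and min under the pessimistic one. Eliminating them from Eq. (2) gives Eq. (1). The total number of states is $O(\sigma^6)$. States with a single action may be given either type, which proves the last assertion. □

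**Proof of Lemma 2.** Let $a<b$ be consecutive values of $\psi$, with midpoint $m$. For any values $y,y'$ of $\psi$,

$$|y'-m|-|y-m|\ge\operatorname{sgn}(y-m)(y'-y)+(b-a)\mathbf 1[m\text{ lies between }y\text{ and }y'].$$

Sum along the chain and take expectations. If $\nu$ is the number of steps that cross $m$, then

$$(b-a)\,\mathbb E\nu\le\mathbb E|\psi(X_\tau)-\psi(q_0)|+\mathbb E\sum_{t<\tau}|\Delta\psi(X_t)|.\tag{A.2}$$

By Eq. (3), $|\psi(q_0)|$ is at most the expression in parentheses in the lemma. Hence the right side of (A.2) is at most twice that expression. The length of a step is the sum of the gaps it crosses, and there are fewer than $s$ gaps. □

**Proof of Lemma 3.** We choose a matching, construct a scalar function that tracks most coordinates of $g$, and then bound its drift.

*Choice of a matching.* By Markov's inequality, at least half the vertices are uncovered with probability at least $1/2$. Apply (P3) to the $s^2$ vectors $g(q')-g(q)$. Since $s^22^{-cn}<1/2$, some matching $\mu$ leaves at least half the vertices uncovered and satisfies

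$$\omega(g(q')-g(q))\le\rho(q,q'):=\Lambda\|L_\mu g(q')-L_\mu g(q)\|_1\quad\text{for all }q,q'.\tag{A.3}$$

Fix this matching and its chain. The function $\rho$ is a pseudometric.

By (P2) and Eq. (5), both $\mathbb E\|L_\mu g(X_\tau)\|_1$ and $\mathbb E\sum_{t<\tau}\|\Delta L_\mu g(X_t)\|_1$ are at most $\Lambda\eta$. Applying Lemma 2 to each coordinate of $L_\mu g$ gives

$$Z:=\mathbb E\sum_{t<\tau}\rho(X_t,X_{t+1})\le4s\Lambda^2\eta.\tag{A.4}$$

*A scalar potential.* By (A.3), each pair of states has a number $m(q,q')$ and a set $I(q,q')$ of at least $0.9n$ vertices such that

$$|g_v(q')-g_v(q)-m(q,q')|\le\rho(q,q')\qquad(v\in I(q,q')).$$

Choose $m$ antisymmetric and $I$ symmetric. Any three of the sets intersect, so

$$|m(q,q')+m(q',q'')-m(q,q'')|\le\rho(q,q')+\rho(q',q'')+\rho(q,q'').\tag{A.5}$$

Take a minimum spanning tree of the complete graph on $Q$ with weights $\rho$. Define $h:Q\to\mathbb R$ so that $h(q')-h(q)=m(q,q')$ on tree edges.

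For arbitrary $q,q'$, let $q=y_0,\dots,y_k=q'$ be the tree path. By minimality, each of its edges has weight at most $\rho(q,q')$. For the triple $y_0,y_{i-1},y_i$, the right side of (A.5) is therefore at most $2i\rho(q,q')$. Summing over $2\le i\le k<s$ gives $|h(q')-h(q)-m(q,q')|\le s^2\rho(q,q')$. Consequently

$$\big|[h(q')-h(q)]-[g_v(q')-g_v(q)]\big|\le(s^2+1)\rho(q,q')\qquad(v\in I(q,q')).\tag{A.6}$$

*The drift of the potential.* Let $q$ have successors $q_1,q_2$ with probabilities $F_1,F_2$. The set $I(q,q_1)\cap I(q,q_2)$ has at least $0.8n$ vertices, so it contains an uncovered vertex. That vertex lies in $T_\mu$, and (A.6) gives

$$|\Delta h(q)|\le\sum_{v\in W\cap T_\mu}|\Delta g_v(q)|+(s^2+1)\sum_{i=1,2}F_i\,\rho(q,q_i).$$

By Eqs. (3) and (5),

$$|\mathbb E\,h(X_\tau)-h(q_0)|\le n\eta+(s^2+1)Z.\tag{A.7}$$

At a terminal state $k$, (P1) shows that $g_v(k)$ is nonzero for at most one vertex. Choose $v\in I(q_0,k)$ with $g_v(k)=0$. Then (A.6) gives

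$$h(k)-h(q_0)\le-\vartheta+(s^2+1)\rho(q_0,k).$$

By the triangle inequality, $\mathbb E\rho(q_0,X_\tau)\le Z$. Combining these facts with (A.7), (A.4) and $n\le\Lambda$ yields

$$\vartheta\le n\eta+2(s^2+1)Z\le17s^3\Lambda^2\eta.\qquad\square$$

**Proof of Lemma 4.** In the first two steps, the parameters are algebraically independent.

*Step 1. If $d$ is not constant on any set of at least $0.9n$ vertices, then $\Pr[L_\mu d=0]\le2^{-cn}$.*

Some union of level sets of $d$ contains between $0.1n$ and $0.9n$ vertices. By expansion, at least $0.1\chi n$ edges have $d_u\ne d_v$. Each lies in a triangle. Since the degrees are bounded, a greedy choice gives $m=\Omega(n)$ vertex-disjoint triangles on which $d$ is nonconstant.

By (I), at least $m/2$ of their edges have vectors $z_e$ that are independent over $\mathbb Q$. Keep at most one of these edges from each triangle. This gives a matching $E'$ with at least $m/6$ edges.

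Call an edge of $E'$ *free* if its endpoints either name each other or both pick option $0$. The edges of $E'$ are free independently, each with probability $2/(D+1)^2$. Condition on the set of free edges and on the choices of all vertices outside them. The rest of $\mu$ is then determined, and the free edges enter $\mu$ by independent fair coin tosses. By Eq. (7) and rational independence, at most one outcome of these tosses gives $L_\mu d=0$. Hence

$$\Pr[L_\mu d=0]\le\big(1-(D+1)^{-2}\big)^{|E'|}\le2^{-cn}$$

for a constant $c>0$ depending only on $D$ and $\chi$.

*Step 2. Let $\mathcal M$ be a set of matchings with probability greater than $2^{-cn}$. There is a set $I$ of at least $0.9n$ vertices such that every form $d_u-d_v$ with $u,v\in I$ is in the span of the rows of the matrices $L_\mu$, $\mu\in\mathcal M$.*

Let $\mathcal K$ be the common kernel of these matrices. Choose $d\in\mathcal K$ outside every hyperplane $d_u=d_v$ that does not contain $\mathcal K$. By Step 1, $d$ is constant on a set $I$ of at least $0.9n$ vertices. By the choice of $d$, every member of $\mathcal K$ is constant on $I$. This is the assertion.

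*Step 3. Integer parameters.* Stack the rows of all the $L_\mu$ and all the forms $d_u-d_v$ into one matrix. It has $2^{O(n)}$ rows and $O(n)$ columns. It therefore has $2^{O(n^2)}$ minors, each of degree $O(n)$ in the parameters.

Multiply together the minors that are not identically zero and the differences of distinct parameters. The product is a nonzero polynomial of degree $2^{O(n^2)}$. It is nonzero at most points of a sufficiently large positive integer grid of side $2^{O(n^2)}$. At such a point the parameters are distinct, and every set of rows has its generic rank. So the assertion of Step 2 remains true.

By Cramer's rule, each form in Step 2 is now a combination of $O(n)$ rows with coefficients of magnitude at most $2^{O(n^3)}$. Thus, for some $\Lambda=2^{O(n^3)}$, every $d$ and every $\mathcal M$ of probability greater than $2^{-cn}$ satisfy

$$\omega(d)\le\Lambda\max_{\mu\in\mathcal M}\|L_\mu d\|_1.$$

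The set $\{\mu:\omega(d)>\Lambda\|L_\mu d\|_1\}$ therefore has probability at most $2^{-cn}$. This is (P3). □
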